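# Semi-Markov Adaptive Critics That Earn Half of the Clairvoyant Revenue on Parallel Flights

Claude

*Autonomous unpublished manuscript*

**Abstract**

On large problems, an adaptive critic must use a drastically compressed state. Its iterates then need not converge, and the usual performance bounds contain an approximation error that can be as large as the optimal value. We prove guarantees that need neither convergence nor an accurate critic. The problem is to allocate seats on substitutable flights without overbooking. Demand is independent across periods but may be nonstationary, and cancellations may depend on the fare class and the booking date. The critic stores one number per flight and period and learns by on-policy temporal differences. Suppose that the actor explores and is asymptotically greedy, and that later periods are updated on slower time scales. We show that, with probability 1, the long-run revenue is at least half that of a controller who knows all requests in advance. No online method can guarantee more. The proof shows that the critic approaches a polyhedron of sufficiently high prices, whichever seats the actor leaves unsold. For a single flight we obtain a polynomial rate with one step size and no exploration. We also bound the revenue at the rest points of an average-reward critic without a clock, under stationary demand. For networks without cancellations, whose itineraries have at most $L$ legs, a critic with one number per itinerary and period attains the ratio $1/(1+L)$.

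**Keywords:** adaptive critics, semi-Markov, temporal differences, prophet inequalities, revenue management.

## 1 Introduction

Selling a stock of seats over a booking horizon is a Markov decision problem, but its state is very large. With several flights, the state contains every inventory. With cancellations, it also contains the class and date of every reservation. Dynamic programming is impractical on such a state space.

Reinforcement learning (RL) replaces the value function by a small table, called the critic, and trains it on the trajectories generated by its own decisions. Kulkarni, Gosavi, Murray and Grantham [1] apply a semi-Markov adaptive critic to an airline problem in this way. Their critic sees only the current fare class and one index of past sales, yet it outperforms a standard industrial heuristic in their experiments. Their convergence analysis concerns a table with an entry for every true state. It leaves open what can be guaranteed once the state is compressed.

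General theory offers little here. With a compressed critic, the iterates can chatter indefinitely [2]. Rest points of the mean update exist when the actor is continuous [3], but existence says nothing about their quality. Performance bounds such as those in [4, 5] are proportional to the error with which the critic can represent an optimal value function. In seat allocation this error can be almost the entire revenue. If one customer will pay 1 for one of $n$ seats, the value of $x$ free seats is $\min(x,1)$. The best approximation of the form $\theta x$ has maximum error $(n-1)/(n+1)$.

In this paper we prove guarantees with no approximation error term.

- Theorem 1 treats parallel flights with general cancellations. Under conditions on the actor and the step sizes, the revenue earned *while learning* is asymptotically at least half of the clairvoyant revenue. The iterates are not required to converge.
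- Theorem 2 gives a polynomial rate for a single flight. With a modified credit rule, it also covers parallel flights with known fares, one customer per period and no cancellations.
- Theorem 3 treats rest points of a critic that, like the one in [1], has no clock and charges for time at the average reward rate. It assumes stationary demand.
- Theorem 4 gives the asymptotic ratio $1/(1+L)$ for networks without cancellations.

Throughout, demand is independent across periods and overbooking is not allowed.

The ratios themselves are familiar. The factor $1/2$ is that of the prophet inequality [6, 7]. The closest results are those of Rusmevichientong, Sumida and Topaloglu [8], who obtain $1/2$ for reusable products, and of Ma, Rusmevichientong, Sumida and Topaloglu [9], who obtain $1/(1+L)$ for networks. We use their forms of value approximation. They compute the coefficients from a known demand model, by a specially designed recursion that treats all resources as available. Prices with prophet guarantees can also be constructed from samples [10].

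An adaptive critic learns about a seat only when its own decisions have left that seat free. Its data are therefore censored, correlated across flights, and dependent on the prices being learned. To our knowledge, the results below are the first constant-factor guarantees for on-policy temporal-difference control in these problems.

Section 2 gives the model and Section 3 the algorithm. Section 4 proves the main result. Section 5 treats the further airline problems and the sharpness of the results, and Section 6 concludes.

## 2 Seat Allocation and SMDPs

### 2.1 The model

A set $N$ of $n$ seats is partitioned into flights. Seats on the same flight are interchangeable. The booking horizon has periods $t=1,\dots,H$, and one pass through it is called a *run*. Let $X_t$ be the set of seats free at the start of period $t$, with $X_1=N$.

In each period a batch of customers arrives, possibly empty, drawn from a finite set of possible batches. Batches are independent across periods and runs, and their distribution may depend on $t$. For each customer and flight there is a finite, possibly empty, set of *offers*. An offer might be to accept the request or to quote a particular price. Each offer belongs to one flight.

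After seeing the batch, the controller chooses an *assignment*. This is a matching of some customers to free seats, with an offer for each matched pair.

An offer $o$ made on seat $i$ in period $t$ has a random outcome $(R_{it},\tau_{it})$. Here $R_{it}\in[0,1]$ is the revenue net of any refund, and $\tau_{it}\in\{t+1,\dots,H+1\}$ is the next period in which the seat is free. A seat kept until departure has $\tau_{it}=H+1$. The outcome is drawn afresh from an arbitrary law depending only on $(t,o)$, and is revealed as it unfolds. A refused offer has outcome $(0,t+1)$, and so does a free seat that receives no offer.

Each seat thus follows a semi-Markov decision process (SMDP) whose decision epochs are the periods in which it is free. These processes are coupled because the seats compete for customers. We write $\mathrm{Rev}$ for the total revenue of a run.

**Definition 1** *The clairvoyant revenue $\mathrm{OPT}$ is the largest expected revenue of a controller who knows all $H$ batches in advance and learns the outcomes of each assignment immediately after making it.*

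### 2.2 Bids and a bound on the clairvoyant revenue

A *table* is an array $\theta=(\theta_{it})$ with $\theta_{i,H+1}=0$ whose entries agree across the seats of each flight. For $v\in\mathbb R^N$ and $A\subseteq N$, write $v(A)=\sum_{i\in A}v_i$. Define the *rent* and, for $i\in X_t$, the *feedback* by

$$c_{it}=\theta_{it}-\theta_{i,t+1},\qquad \delta_{it}=R_{it}+\theta_{i,\tau_{it}}-\theta_{it}.$$

The feedback telescopes over the decision epochs of each seat. Hence, on every sample path of every policy,

$$\mathrm{Rev}=\theta_1(N)+\sum_{t=1}^H\sum_{i\in X_t}\delta_{it}.\tag{1}$$

The *bid* of offer $o$ on seat $i$ in period $t$ is

$$E[R_{it}+\theta_{i,\tau_{it}}\mid t,o]-\theta_{i,t+1}.$$

An unassigned seat has bid 0. Let $u_t(X;\theta)$ be the expectation, over the batch, of the largest total bid of an assignment that uses only seats in $X$. It depends on $\theta$ only through $\theta_{t+1},\dots,\theta_H$, and it is Lipschitz in these entries.

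Shapley [11] proved that the maximum weight of a bipartite matching is a submodular function of the set of vertices available on one side. Therefore $u_t(\cdot;\theta)$ is submodular. It is also nondecreasing, vanishes on the empty set, and is invariant under permutations of seats within a flight.

The following bound is of the kind used in [7, 8].

**Lemma 1** *For every table $\theta$,*

$$\mathrm{OPT}\le\theta_1(N)+\sum_t u_t(N;\theta)+\sum_{t,i}\max(-c_{it},0).$$

**Proof** Apply (1) to the clairvoyant controller. Given its assignment in period $t$ and its information at that time, the mean of $\sum_{i\in X_t}\delta_{it}$ is the total bid minus $c_t(X_t)$. The total bid is at most the largest one possible with all seats free. Take expectations. ∎

## 3 Adaptive Critics

An adaptive critic [12] consists of an actor, which makes decisions, and a critic, which learns their value from temporal differences. In [1] the actor is the faster of the two, an arrangement also studied in [13]. The critic then faces a nearly greedy actor, and we adopt this viewpoint.

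Dividing the critic among components of the system is common practice. It has been used for communication links [14], for general sums of rewards [15], and for ride-hailing dispatch, where learned values are combined with a weighted matching [16].

### 3.1 Semi-Markov critics for seats

We interpret $\theta_{it}$ as the future revenue of seat $i$ when it is free in period $t$. The critic ignores the other seats and all outstanding reservations. It credits each seat with that seat's own revenue, so $\delta_{it}$ is the ordinary semi-Markov temporal difference for the seat.

Fix a table, and condition on everything drawn before period $t$. Let $y_i$ be the expected bid that the actor's assignment places on seat $i$, with $y_i=0$ for $i\notin X_t$. The actor is *$\eta$-greedy* if, in every period and after every history,

$$y(X_t)\ge u_t(X_t;\theta)-\eta .$$

Deleting the seats of a set $A$ from an assignment leaves an assignment, so $y(X_t\setminus A)\le u_t(X_t\setminus A;\theta)$. An $\eta$-greedy actor therefore satisfies

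$$y(A)+\eta\,|A\cap X_t|\ \ge\ u_t(X_t;\theta)-u_t(X_t\setminus A;\theta)\qquad\text{for all }A\subseteq N.\tag{2}$$

When $A\cap X_t$ is empty, both sides are zero.

### 3.2 Steps in algorithm

**Step 1.** Choose a table $\theta^1$ with $0\le\theta^1_{it}\le H+1-t$. Set $k=1$.

**Step 2.** Carry out run $k$, with the actor using the table $\theta^k$. Record the revenue $\mathrm{Rev}^k$ and the feedback $\delta_{it}$ of each free seat.

**Step 3.** For each period $t$, each flight $e\subseteq N$ and each $i\in e$, set

$$\theta^{k+1}_{it}=\theta^k_{it}+\beta^k_tF^k_{it},\qquad F^k_{it}=\frac1{|e|}\sum_{l\in e\cap X_t}\delta_{lt}.\tag{3}$$

**Step 4.** Increase $k$ by 1 and return to Step 2.

The step sizes $\beta_t^k\in(0,1]$ are deterministic and nonincreasing in $k$. Each update is a convex combination of the old entry and targets $R_{lt}+\theta^k_{l,\tau_{lt}}$. The bounds in Step 1 therefore hold for all $k$.

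**Assumption A1:** In run $k$ the actor is $\eta_k$-greedy, where $\eta_k$ is determined by the earlier runs and $\limsup_k\eta_k\le\eta$ almost surely. Given the earlier runs, for each flight and period, the flight has a free seat with probability at least $\varepsilon_k$. Here $\eta\ge0$ and $\varepsilon_k\in(0,1]$ are deterministic.

**Assumption A2:** With $\beta^k_{H+1}=0$, for every $t\le H$,

$$\sum_k\varepsilon_k\beta_t^k=\infty,\qquad\sum_k(\beta_t^k)^2<\infty,\qquad k\beta_t^k\to\infty,\qquad\frac{\beta^k_{t+1}}{\varepsilon_k\beta^k_t}\to0 .$$

The last condition makes later periods learn more slowly. If $\varepsilon_k=k^{-o(1)}$, then A2 holds for $\beta_t^k=k^{-a_t}$ with $1/2<a_1<\dots<a_H<1$.

Two standard actors satisfy A1. Let $J$ bound the number of assignments available in a period, including the empty one.

- A Boltzmann actor with temperature $\sigma$ chooses each assignment with probability proportional to $\exp(\text{total bid}/\sigma)$. It satisfies A1 with $\eta=\sigma\log J$ and constant $\varepsilon_k$.
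- A model-free actor computes bids from the empirical outcomes of each pair $(t,o)$ in earlier runs. In each period it chooses a uniformly random assignment with probability $1/\log(k+2)$, and otherwise maximizes the estimated total bid. Then $\varepsilon_k=(J\log(k+2))^{-H}$ is admissible. By the conditional Borel–Cantelli lemma, every pair $(t,o)$ that can occur is tried infinitely often. The strong law of large numbers then gives $\eta=0$.

## 4 Algorithm Performance

We now state the main result.

**Theorem 1** *Under Assumptions A1 and A2, with probability 1,*

$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\mathrm{Rev}^k\ \ge\ \frac{\mathrm{OPT}}2-nH\eta .$$

*In particular, the model-free actor above earns at least $\mathrm{OPT}/2$ per run in the long run.*

The danger is that a low price can confirm itself. A seat is sold early, is rarely free when valuable customers arrive, and loses them to other seats when it is free. We show that the rents nevertheless become high enough collectively.

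For a nondecreasing submodular function $u$ with $u(\emptyset)=0$, define

$$D(u)=\{z\in\mathbb R^N:\ z(A)\ge u(N)-u(N\setminus A)\text{ for all }A\subseteq N\}.$$

Every $z\in D(u)$ satisfies $z\ge0$ and $z(N)\ge u(N)$.

The next lemma is the central step. It gives a condition of the type in Blackwell's approachability theorem [17], which Lehrer [18] used to construct allocation processes approaching the core of a game. Here the condition holds for the temporal-difference update, for *every* set of free seats.

**Lemma 2** *Let $c\in\mathbb R^N$ and $\zeta\ge0$. Let $z$ be the Euclidean projection of $c+\zeta\mathbf 1$ onto $D(u)$, and put $w=z-c-\zeta\mathbf 1$. Then $w\ge0$. Moreover, suppose that $y$ vanishes outside $X\subseteq N$ and that*

$$y(A)+\zeta|A\cap X|\ge u(X)-u(X\setminus A)\qquad\text{for all }A\subseteq N.$$

*Then*

$$\sum_{i\in X}w_i(y_i-c_i)\ \ge\ \sum_{i\in X}w_i^2.\tag{4}$$

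**Proof** The projection $z$ minimizes $\langle w,\cdot\rangle$ over $D(u)$. Since $D(u)$ is closed under increasing any coordinate, $w\ge0$.

Put $g(A)=u(N)-u(N\setminus A)$, which is supermodular, and let $A_r=\{i:w_i>r\}$. Then

$$\langle w,z\rangle=\int_0^\infty z(A_r)\,dr\ \ge\ \int_0^\infty g(A_r)\,dr .$$

Number the seats in nonincreasing order of $w_i$, and form the greedy vector of Edmonds [19],

$$z_i^\circ=g(\{1,\dots,i\})-g(\{1,\dots,i-1\}).$$

Supermodularity gives $z^\circ(A)\ge g(A)$ for every $A$, with equality on initial segments. Thus $z^\circ$ belongs to $D(u)$ and attains the lower bound above. Since $z$ is a minimizer, $z(A_r)=g(A_r)$ for almost every $r>0$.

Fix such a set $A=A_r$, and put $B=A\cap X$. Then

$$\begin{aligned}
z(B)=z(A)-z(A\setminus B)&\le g(A)-g(A\setminus B)\\
&=u((N\setminus A)\cup B)-u(N\setminus A)\\
&\le u(X)-u(X\setminus A)\ \le\ y(B)+\zeta|B| .
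\end{aligned}$$

The second inequality is submodularity, because $X\setminus A\subseteq N\setminus A$ and $X=(X\setminus A)\cup B$. Integrating over $r$ gives $\sum_{i\in X}w_i(y_i+\zeta-z_i)\ge0$. Substituting $z_i=c_i+\zeta+w_i$ gives (4). ∎

The polyhedron for period $t$ moves when the entries for later periods change. The order of the time scales lets the critic follow it. Unlike the usual argument for multiple time scales [20], the following one needs no equilibrium.

**Lemma 3** *Suppose that $\theta^{k+1}_t=\theta_t^k+\beta_t^kF_t^k$, that all iterates and increments $F_t^k$ are uniformly bounded, and that A2 holds. Let $\mathcal K_t(\theta)$ be a nonempty closed convex set that depends only on $\theta_{t+1},\dots,\theta_H$ and is Lipschitz in them for the Hausdorff distance. Let $w_t^k$ be the vector from $\theta_t^k$ to its projection onto $\mathcal K_t(\theta^k)$, and let $\mathcal F_k$ be the history before run $k$. Suppose there is $\mu>0$ such that, almost surely for all large $k$,*

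$$E[\langle w_t^k,F_t^k\rangle\mid\mathcal F_k]\ge\mu\varepsilon_k\|w_t^k\|^2 .$$

*Then $w_t^k\to0$ almost surely.*

**Proof** Put $d_k=\|w_t^k\|$, which is bounded. For large $k$, all later periods have step sizes at most $\beta_{t+1}^k$. Hence, for a constant $M$,

$$d_{k+1}\le\|w_t^k-\beta_t^kF_t^k\|+M\beta_{t+1}^k .$$

Set $\alpha_k=2\mu\varepsilon_k\beta_t^k$ and

$$\xi_k=-2\beta_t^k\big(\langle w_t^k,F_t^k\rangle-E[\langle w_t^k,F_t^k\rangle\mid\mathcal F_k]\big).$$

Squaring and using the hypothesis, we obtain for large $k$ and a constant $M'$,

$$d_{k+1}^2\le(1-\alpha_k)d_k^2+\xi_k+M'(\beta_t^k)^2+M'\beta^k_{t+1}.$$

The $\xi_k$ are martingale differences with summable variances. Therefore $s_k=\sum_{m\ge k}(\xi_m+M'(\beta_t^m)^2)$ exists and tends to 0 almost surely. For $v_k=d_k^2+s_k$, we have

$$v_{k+1}\le(1-\alpha_k)v_k+\alpha_k\left(s_k+M'\beta_{t+1}^k/\alpha_k\right).$$

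By A2, the last bracket tends to 0, $\alpha_k\to0$, and $\sum_k\alpha_k=\infty$. Hence $\limsup v_k\le0$, and $d_k\to0$. ∎

**Proof of Theorem 1** We first show that the critic's forecast $\theta_1^k(N)$ becomes large. Fix $\zeta>\eta$ and define

$$\mathcal K_t(\theta)=\theta_{t+1}-\zeta\mathbf 1+D(u_t(\cdot;\theta)).$$

If two set functions $u,u'$ differ by at most $\Delta$, then $D(u)+2\Delta\mathbf 1\subseteq D(u')$. Thus $\mathcal K_t$ has the Lipschitz property required in Lemma 3.

Both $\mathcal K_t(\theta^k)$ and $\theta_t^k$ are invariant under permutations within flights. By uniqueness of the projection, $w_t^k$ is constant on each flight. Consequently (3) gives

$$\langle w_t^k,F_t^k\rangle=\sum_{i\in X_t}w^k_{it}\delta_{it}.$$

Given everything drawn before period $t$ of run $k$, the mean of $\delta_{it}$ is $y_i-c^k_{it}$ for $i\in X_t$. Once $\eta_k\le\zeta$, inequality (2) and Lemma 2 apply. Together with A1, they yield

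$$E[\langle w_t^k,F_t^k\rangle\mid\mathcal F_k]\ \ge\ E\Big[\sum_{i\in X_t}(w_{it}^k)^2\,\Big|\,\mathcal F_k\Big]\ \ge\ \frac{\varepsilon_k}{n}\|w_t^k\|^2 .$$

By Lemma 3, $w_t^k\to0$ almost surely for every $t$.

Since $c_t^k+\zeta\mathbf 1+w_t^k$ lies in $D(u_t(\cdot;\theta^k))$, we have

$$u_t(N;\theta^k)\le c_t^k(N)+n\zeta+w_t^k(N),\qquad\max(-c_{it}^k,0)\le\zeta+w_{it}^k .$$

Also $\sum_tc_t^k(N)=\theta_1^k(N)$. Lemma 1 now gives

$$\mathrm{OPT}\le2\theta_1^k(N)+2nH\zeta+2\sum_tw_t^k(N).\tag{5}$$

Letting $\zeta$ decrease to $\eta$ along a sequence shows that $\liminf_k\theta_1^k(N)\ge\mathrm{OPT}/2-nH\eta$ almost surely.

It remains to show that the forecast is earned on average. By (1) and (3),

$$\mathrm{Rev}^k-\theta_1^k(N)=\sum_t\frac{\theta_t^{k+1}(N)-\theta_t^k(N)}{\beta_t^k}.$$

We have $0\le\theta_t^k(N)\le nH$, and $1/\beta_t^k$ is nondecreasing in $k$. Summation by parts gives, on every sample path,

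$$\left|\frac1K\sum_{k=1}^K\big(\mathrm{Rev}^k-\theta_1^k(N)\big)\right|\le\sum_t\frac{nH}{K\beta_t^K}.\tag{6}$$

The right side tends to 0 by A2. ∎

Call a table a *rest point* for a given actor if every increment $F_{it}$ in (3) has mean zero. This notion does not involve the step sizes. For a Boltzmann actor, a rest point exists by Brouwer's theorem, as in [3]. Indeed, replacing each entry by the mean target per free seat is a continuous map of the box in Step 1 into itself.

**Corollary 1** *Consider a rest point for an $\eta$-greedy actor under which every flight has a free seat with positive probability in every period. Its expected revenue is at least $\mathrm{OPT}/2-nH\eta$.*

**Proof** Take $\zeta=\eta$ above. Since $E\langle w_t,F_t\rangle=0$, Lemma 2 forces $w_t=0$. Now use (5), and note that $E[\mathrm{Rev}]=\theta_1(N)$ by (1). ∎

The corollary resembles Vetta's factor of 2 for equilibria of valid utility games [21]. A rest point need not be a Nash equilibrium, however, because each seat evaluates its future with an incorrect Markov model.

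## 5 Airline Revenue Management

The problem in [1] has one flight, stationary arrivals and class-dependent cancellations, and the critic used there has no clock. We examine these features in turn and then consider connecting itineraries. The model in [1] also permits overbooking, which we exclude; see [22] for guarantees on overbooking with no-shows.

### 5.1 Polynomial rates

The proof of Theorem 1 uses $H$ time scales and gives no polynomial rate. For one flight, an optimistic initial table removes the need for both separate time scales and exploration.

The same is true for several flights in a restricted model, if credit is shared. Suppose that at most one customer arrives per period, and that every offer earns a known fare and keeps its seat until departure. Let $b_i$ be the best bid on seat $i$, with $b_i=-\infty$ if there is no offer. For $i\in X$, define

$$s_i(X)=\int_0^{\max(b_i,0)}\frac{dv}{|\{l\in X:b_l>v\}|}.$$

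These are the shares of Littlechild and Owen [23]. They sum to the total bid of the greedy assignment. The *shared feedback* is

$$\delta_{it}=s_i(X_t)+\theta_{i,t+1}-\theta_{it}.\tag{7}$$

For a greedy actor, this leaves the total feedback in each period unchanged. It also preserves the bounds in Step 1, so (1) and (6) still hold.

**Theorem 2** *Let $\theta^1_{it}=H+1-t$ and $\beta_t^k=\beta\in(0,1]$. Suppose that one of the following holds.*

*(a) There is one flight, with arbitrary batches and cancellations, and the actor is $\eta$-greedy in every run.*

*(b) The restricted model above holds, the actor is greedy ($\eta=0$), and the feedback is (7).*

*Then, for every $K$,*

$$\frac1K\sum_{k=1}^KE[\mathrm{Rev}^k]\ \ge\ \frac{\mathrm{OPT}}2-nH\eta-nH^2\left(\sqrt{\beta\log(nK)}+\frac1{\beta K}\right).$$

For $\beta=K^{-2/3}$, the last term is $nH^2K^{-1/3}(1+\sqrt{\log(nK)})$. The proof combines optimism, as in [24, 5], with a comparison to a recursion of the type in [8].

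**Proof** Define

$$G_{it}(\theta)=\theta_{i,t+1}+\begin{cases}u_t(N;\theta)/n&\text{in case (a)},\\ E[s_i(N)]&\text{in case (b)}.\end{cases}$$

We need two properties of $G$.

First, consider a flight with a free seat, and let $Z\in[0,H]$ be the average of the targets $\delta_{it}+\theta_{it}$ over its free seats. Let $\bar Z$ be the mean of $Z$ given everything drawn before the period. Then

$$\bar Z\ge G_{it}(\theta)-\eta.\tag{8}$$

In case (a), this holds because $u_t(X;\theta)$ is a concave function of $|X|$ that vanishes at 0. In case (b), it holds because $s_i(X)\ge s_i(N)$.

Second, if $m\ge0$ and $\theta_{ls}\ge\theta'_{ls}-m$ for all $l$ and all $s>t$, then

$$G_{it}(\theta)\ge G_{it}(\theta')-m.\tag{9}$$

In case (a), $G_{it}$ is an expected maximum of averages of terms $E[R+\theta_\tau]$, and (9) follows. In case (b), $\theta_{i,t+1}+s_i(N)$ is nondecreasing in every coordinate of $\theta_{t+1}$, since $s_i$ has slope at most 1 in $b_i$ and is nonincreasing in the other bids. Raising all bids by $m$ cannot decrease $s_i$. These two facts give (9).

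Define a table $p$ by the backward recursion $p_{it}=G_{it}(p)$. Then $p\le\theta^1$. The rents of $p$ are nonnegative and sum to $u_t(N;p)$ in period $t$. Lemma 1 gives $p_1(N)\ge\mathrm{OPT}/2$.

Fix a period $t$, a flight $e$ and $i\in e$. The update has the form

$$\theta_{it}^{k+1}=(1-\gamma_k)\theta_{it}^k+\gamma_kZ_k,\qquad\gamma_k=\beta|e\cap X_t|/|e|\le\beta,$$

where $\gamma_k$ is known at the start of the period. Set $Z_k=0$ when $\gamma_k=0$. Define

$$W^1_{et}=0,\qquad W^{k+1}_{et}=(1-\gamma_k)W^k_{et}+\gamma_k(\bar Z_k-Z_k).$$

For $\lambda>0$, put $M=\exp(\lambda^2\beta H^2/8)$. By Hoeffding's lemma, the conditional mean of $\exp(\lambda W_{et}^{k+1})$ is at most

$$\exp(\lambda W_{et}^k)^{1-\gamma_k}M^{\gamma_k}\le\exp(\lambda W_{et}^k)+M.$$

Thus $E\exp(\lambda W^k_{et})\le kM$. Let $W_t^*\ge0$ be the maximum of $W_{et}^k$ over all flights and all $k\le K$. Jensen's inequality gives

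$$E[W_t^*]\le\inf_{\lambda>0}\left(\frac{\log(nK^2)}\lambda+\frac{\lambda\beta H^2}8\right)\le H\sqrt{\beta\log(nK)}.$$

Let $m_t$ be the maximum of $p_{ls}-\theta^k_{ls}$ over all $l$, $t\le s\le H+1$ and $k\le K$. Then $m_t\ge0$ and $m_{H+1}=0$. By the two recursions, $p_{it}-\theta_{it}^k-W_{et}^k$ is a convex combination of its nonpositive initial value and earlier terms $p_{it}-\bar Z_{k'}$ with $\gamma_{k'}>0$. By (8) and (9), each such term is at most $m_{t+1}+\eta$. Hence

$$m_t\le m_{t+1}+\eta+W_t^*,$$

and $E[m_1]\le H\eta+H^2\sqrt{\beta\log(nK)}$. Finally, $\theta_1^k(N)\ge\mathrm{OPT}/2-nm_1$ for all $k\le K$. Inequality (6) completes the proof. ∎

### 5.2 Average-reward critics without a clock

Following [1], we now repeat the booking horizon indefinitely, omit the date from the state, and charge for time at the average reward rate. Assume that the batches are identically distributed and that the mean revenue $r(o)$ of an offer does not depend on $t$.

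The critic stores one rate $\rho_i$ per flight. The actor stores one number $P(o)$ per offer and uses it as the bid in every period. A *rest point* is a pair $(\rho,P)$ such that

$$\rho_i=\frac{E[\text{revenue of flight }e]}{H|e|}\qquad(i\in e),\tag{10}$$

$$E\sum_{(i,t):\ o\text{ is used}}\big[R_{it}-\rho_i(\tau_{it}-t-1)-P(o)\big]=0\qquad\text{for every }o.\tag{11}$$

Equation (10) sets the rate equal to total reward divided by total time. Equation (11) makes $P(o)$ the average of the semi-Markov reward $R-\rho(\tau-t)$, measured relative to idling for one period.

Let $\bar h(o)=\max_tE[\tau_{it}-t-1\mid t,o]$. Choose $\kappa$ so that, for every seat and every clairvoyant policy, the expected sum of $\bar h(o)$ over the offers made on that seat is at most $\kappa H$.

**Theorem 3** *Under the stationarity assumptions of this subsection, consider a rest point at which the actor is $\eta$-greedy for the bids $P$ and uses every offer that can occur with positive probability. Then*

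$$E[\mathrm{Rev}]\ge\frac{\mathrm{OPT}-nH\eta}{1+\kappa}.$$

*One may take $\kappa=1/(1-q)$ if every offer keeps its seat until departure with probability at least $1-q>0$. One may take $\kappa=2$ if $\tau_{it}=\min(t+d,H+1)$, where the law of the duration $d\ge1$ depends only on the offer.*

**Proof** The sojourn times $\tau_{it}-t$ of a seat sum to $H$. By (10) and (11), for each flight $e$,

$$E\sum_t\sum_{i\in e\cap X_t}(y_{it}-\rho_i)=0,$$

where $y_{it}$ is the conditional expected bid on seat $i$ in period $t$.

The bids $P$ define the same submodular function $u$ in every period. Apply Lemma 2 with $c=\rho$ and $\zeta=\eta$, sum (4) over $t$, and take expectations. Since $w$ is constant on flights, the left side is zero. Since $X_1=N$, the right side is at least $\|w\|^2$. Thus $w=0$, and $u(N)\le\rho(N)+n\eta$.

Equation (11) and $\rho_i\ge0$ give $r(o)\le P(o)+\rho_i\bar h(o)$. Summing over the offers of the clairvoyant controller yields

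$$\mathrm{OPT}\le Hu(N)+\kappa H\rho(N)\le(1+\kappa)H\rho(N)+nH\eta .$$

By (10), $H\rho(N)=E[\mathrm{Rev}]$.

For the first value of $\kappa$, note that $\bar h(o)\le H$ and that the expected number of offers on a seat is at most $1/(1-q)$. For the second, note that $\bar h(o)\le E\min(d,H)$. The durations of all but the last offer on a seat sum to less than $H$, so the sum of $\min(d,H)$ over its offers is at most $2H$. Each duration is drawn after its offer is chosen, and taking expectations gives $\kappa=2$. ∎

For a Boltzmann actor, such a rest point exists by Brouwer's theorem applied to (10) and (11), with $\rho_i\in[0,1]$ and $P(o)\in[-H,1]$. Under accept-or-deny control without cancellations, the ratio in Theorem 3 is $1/2$. With cancellation probabilities of at most $0.4$, as in [1], it is at least $3/8$.

### 5.3 Connecting itineraries

Seats on connecting legs are complements, and a critic for each leg can fail. Take two legs with one seat each. In period 1, a customer offers a small fare $a$ for one leg chosen at random. In period 2, a customer offers 1 for both legs, and this fare is credited equally to the two seats. Let the actor reject with probability $\varepsilon<a$ and act greedily otherwise. Then

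$$\theta_{i2}=\frac{\varepsilon(1-\varepsilon)}{1+\varepsilon}<a$$

gives a rest point. Its revenue is at most $2a$, while $\mathrm{OPT}=1$.

A critic for each itinerary repairs this. Let leg $\ell$ have capacity $C_\ell\ge1$, and let itinerary $j$ use one seat on each leg of a set $S_j$ with $1\le|S_j|\le L$. In each period at most one request arrives, independently across periods and runs. It specifies an itinerary and a fare $f\in[0,1]$. There are no cancellations.

For an inventory vector $x$, use the basis functions of [9]:

$$\phi_j(x)=\prod_{\ell\in S_j}\frac{x_\ell}{C_\ell},\qquad V_t(x)=\sum_j\theta_{jt}\phi_j(x),\qquad\theta_{j,H+1}=0.$$

A feasible request for $j$ has bid $b=f+V_{t+1}(x-\mathbf 1_{S_j})-V_{t+1}(x)$, and rejection has bid 0. Starting from any table, use (3) with

$$F_{jt}=b\,\mathbf 1\{j\text{ is sold in period }t\}-\phi_j(x_t)\,c_{jt},\qquad c_{jt}=\theta_{jt}-\theta_{j,t+1}.\tag{12}$$

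The sum of these increments over $j$ is the usual temporal difference of $V$. In A1, read "the itinerary is feasible" in place of "the flight has a free seat."

**Theorem 4** *In this network model, under A1 with $\eta=0$ and A2, with probability 1,*

$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\mathrm{Rev}^k\ge\frac{\mathrm{OPT}}{1+L}.$$

**Proof** Let $\phi_*$ be the smallest positive value of any $\phi_j$. If $\phi_j(x_t)=0$, the entry $\theta_{jt}$ does not change. Otherwise it moves by a convex combination toward a target within $|b|/\phi_*$ of $\theta_{j,t+1}$. Backward induction on $t$ shows that the iterates are uniformly bounded.

Writing $v^+=\max(v,0)$, put

$$a_{jj'}=\sum_{\ell\in S_j\cap S_{j'}}\frac1{C_\ell},\qquad\pi_{jt}=\sum_{j'}a_{jj'}\theta^+_{j',t+1},$$

$$h_{jt}=E\big[(f-\pi_{jt})^+\mathbf 1\{j\text{ is requested in period }t\}\big].$$

A sale of $j$ lowers $\phi_{j'}$ by an amount in $[0,a_{jj'}]$, so $b\ge f-\pi_{jt}$.

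Fix $\zeta>0$ and let

$$\mathcal K_t(\theta)=\{v:\ v_j\ge\theta_{j,t+1}+h_{jt}-\zeta\text{ for all }j\}.$$

This set is Lipschitz in $\theta_{t+1}$, and $w_{jt}=(h_{jt}-c_{jt}-\zeta)^+$. The actor's shortfall from greediness is a sum of nonnegative terms, one for each itinerary. Hence, if $j$ is feasible and $\eta_k\le\zeta\phi_*$, the conditional mean of $F_{jt}$ is at least

$$h_{jt}-\eta_k-\phi_j(x_t)c_{jt}\ \ge\ \phi_j(x_t)(h_{jt}-c_{jt}-\zeta).$$

Lemma 3 applies with $\mu=\phi_*$. Almost surely, for all large $k$, we therefore have $c_{jt}\ge h_{jt}-2\zeta$ for all $j$ and $t$.

For such $k$, put $\vartheta_j=\theta_{j1}+2H\zeta$. Summing the last inequality over periods gives $\sum_th_{jt}\le\vartheta_j$ and $\theta^+_{jt}\le\vartheta_j$. Along any feasible sequence of sales $j$, the sum of $a_{jj'}$ is at most $L$ for each $j'$. Using $f\le(f-\pi_{jt})^+ +\pi_{jt}$ for each clairvoyant sale, as in [9], we get

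$$\mathrm{OPT}\le\sum_{j,t}h_{jt}+L\sum_j\vartheta_j\le(1+L)\sum_j\vartheta_j .$$

Since $\zeta$ is arbitrary, $\liminf_k\sum_j\theta^k_{j1}\ge\mathrm{OPT}/(1+L)$.

Finally, (12) telescopes to $\sum_{j,t}F^k_{jt}=\mathrm{Rev}^k-\sum_j\theta_{j1}^k$. The summation by parts used for (6) shows that the average of this difference tends to zero. ∎

### 5.4 Sharpness of the factor one half

No online method can guarantee more than $\mathrm{OPT}/2$. In the classical example there is one seat, a certain fare $a$ in period 1, and a fare 1 that arrives with probability $a$ in period 2. Every online policy earns at most $a$, while $\mathrm{OPT}=2a-a^2$.

For the algorithm of Section 3, the factor is sharp even against the best online policy. Take one flight with $n$ seats and no cancellations. In period 1, $n$ customers offer $a<1/n$ each. In period 2, one customer offers 1. With an optimistic initial table and a greedy actor, the period-2 entry never falls below $1/n$. The actor rejects all early customers and earns 1. The best policy earns $1+(n-1)a$, which can be arbitrarily close to 2.

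## 6 Conclusions

An adaptive critic can have a worst-case revenue guarantee even when it represents the value function poorly. In seat allocation on parallel flights, two facts account for this. On-policy updating makes the critic's forecast equal to the revenue on average. Submodularity drives the forecast up to half of the clairvoyant revenue. Neither fact requires the iterates to converge.

The results have several limits. Theorems 1 and 4 are asymptotic and use ordered time scales, and we do not know whether a common step size suffices for a Boltzmann actor. Theorem 3 concerns rest points and does not assert that learning reaches them. Overbooking, choice among several simultaneous offers, and the particular sales index used in [1] are not covered.

## References

[1] K. Kulkarni, A. Gosavi, S. Murray, and K. Grantham. Semi-Markov adaptive critic heuristics with application to airline revenue management. *Journal of Control Theory and Applications*, 9(3), 2011.

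[2] D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming.* Athena Scientific, 1996.

[3] D. P. de Farias and B. Van Roy. On the existence of fixed points for approximate value iteration and temporal-difference learning. *Journal of Optimization Theory and Applications*, 105(3), 2000.

[4] B. Van Roy. Performance loss bounds for approximate value iteration with state aggregation. *Mathematics of Operations Research*, 31(2), 2006.

[5] S. Dong, B. Van Roy, and Z. Zhou. Simple agent, complex environment: Efficient reinforcement learning with agent states. *Journal of Machine Learning Research*, 23, 2022.

[6] E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability*, 12(4), 1984.

[7] M. Feldman, N. Gravin, and B. Lucier. Combinatorial auctions via posted prices. In *Proceedings of SODA*, 2015.

[8] P. Rusmevichientong, M. Sumida, and H. Topaloglu. Dynamic assortment optimization for reusable products with random usage durations. *Management Science*, 66(7), 2020.

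[9] Y. Ma, P. Rusmevichientong, M. Sumida, and H. Topaloglu. An approximation algorithm for network revenue management under nonstationary arrivals. *Operations Research*, 68(3), 2020.

[10] P. Dütting, T. Kesselheim, B. Lucier, R. Reiffenhäuser, and S. Singla. Online combinatorial allocations and auctions with few samples. In *Proceedings of FOCS*, 2024.

[11] L. S. Shapley. Complements and substitutes in the optimal assignment problem. *Naval Research Logistics Quarterly*, 9(1), 1962.

[12] A. G. Barto, R. S. Sutton, and C. W. Anderson. Neuronlike adaptive elements that can solve difficult learning control problems. *IEEE Transactions on Systems, Man, and Cybernetics*, 13, 1983.

[13] S. Bhatnagar, V. S. Borkar, and S. Guin. Actor-critic or critic-actor? A tale of two time scales. arXiv:2210.04470, 2022.

[14] P. Marbach, O. Mihatsch, and J. N. Tsitsiklis. Call admission control and routing in integrated services networks using neuro-dynamic programming. *IEEE Journal on Selected Areas in Communications*, 18(2), 2000.

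[15] S. Russell and A. L. Zimdars. Q-decomposition for reinforcement learning agents. In *Proceedings of ICML*, 2003.

[16] Z. Xu et al. Large-scale order dispatch in on-demand ride-hailing platforms: A learning and planning approach. In *Proceedings of KDD*, 2018.

[17] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1), 1956.

[18] E. Lehrer. Allocation processes in cooperative games. *International Journal of Game Theory*, 31, 2003.

[19] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*. Gordon and Breach, 1970.

[20] V. S. Borkar. Stochastic approximation with two time scales. *Systems and Control Letters*, 29, 1997.

[21] A. Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In *Proceedings of FOCS*, 2002.

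[22] D. Freund and J. Zhao. Overbooking with bounded loss. arXiv:2204.11148, 2022.

[23] S. C. Littlechild and G. Owen. A simple expression for the Shapley value in a special case. *Management Science*, 20(3), 1973.

[24] C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan. Is Q-learning provably efficient? In *Advances in Neural Information Processing Systems*, 2018.
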